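# Infinitely Many Transitions between Optimal Fluctuations of a One-Dimensional non-Hermitian Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least energy $W_{\min}$ of a real potential $V$ on the line for which $-d^2/dt^2+iV$ has a given eigenvalue $x+iy$. This is the exponent that the optimal fluctuation method assigns to the density of tail states. For $0<y\ll x$ we prove that the formula of Izyumov and Simons can be refined until its error is exponentially small in $x/y$, and that no correction factor bounded and holomorphic in a half-strip is more than exponentially accurate. In fact $W_{\min}$ fails to be analytic on infinitely many rays of the complex energy plane. The optimal fluctuation is also non-unique on infinitely many rays. For large $x/y$ outside a discrete set, the instanton equations have no second analytic invariant.

---

The tails of the spectrum of a random operator are formed by rare configurations of the disorder. For a Hermitian Hamiltonian with Gaussian noise, the instanton method [1] reduces their study to a variational problem, which in one dimension has an elementary solution. Non-Hermitian operators, such as those describing diffusion in random flows or self-repelling polymers, have tails that fill a region of the complex plane. Izyumov and Simons [2] formulated the corresponding variational problem for a particle in an imaginary random potential, and solved it in one dimension to leading order in a separation of scales. They assumed the localized solution to be unique, and left open whether the equations are integrable and can be solved exactly. Later work developed a field theory of these tails [3], examined the tail at small real energy [4], and found the order of magnitude of eigenvalue bounds for complex potentials [5]. To our knowledge, the questions left in Ref. [2] have remained open.

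What the separation of scales misses is an exponentially small splitting of separatrices. Upper bounds on such splittings, and the Hamilton–Jacobi description used below, are well established [6]. Alfimov, Medvedeva and Pelinovsky [7] argued that a pair of complex singularities off the imaginary axis makes a splitting oscillate. The closest rigorous result is that of Baldomá, Guardia and Pelinovsky [8], who proved this for a fourth-order equation. Lower bounds of that kind require a non-zero Stokes constant. The purpose of this letter is to determine *how far the formula of Ref. [2] can be improved*. We avoid Stokes constants altogether by letting the small parameter range over almost a whole complex half-plane. The idea that complex frequencies remove small divisors is borrowed from KAM theory [9].

We consider the Hamiltonian and the energy functional

$$\hat H=-\frac{d^2}{dt^2}+iV(t),\qquad W=\frac12\int V^2\,dt,\tag{1}$$

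with $V\in L^2(\mathbb R)$ real. Let $W_{\min}(\epsilon)$ be the infimum of $W$ over potentials for which $\epsilon=x+iy$ is an eigenvalue. A minimizer is an *optimal fluctuation*. For white noise of strength $\gamma$, the method predicts a density of states $\exp[-W_{\min}/\gamma]$. We take $x,y>0$; the sign of $y$ is reversed by $V\to-V$. The instanton equations of Ref. [2] are

$$-\psi''+iV\psi=\epsilon\psi,\qquad V=\operatorname{Re}\psi^2 .\tag{2}$$

With $k=\sqrt\epsilon$, scaling gives

$$W_{\min}=y\,(\operatorname{Re}k)\,w(\nu),\qquad \nu=\frac{\operatorname{Re}k}{\operatorname{Im}k}=\frac{x+|\epsilon|}{y}.\tag{3}$$

Each $\nu$ labels a ray, and $\nu\simeq2x/y$ when it is large. The result of Ref. [2] is $w\simeq\alpha$, where

$$\alpha=8\ell/\sqrt6\approx3.744,\qquad \ell=\log(\sqrt2+\sqrt3).$$

Fix $0<\beta<\pi/2$. We will show that, for $\nu$ greater than some $\nu_0$, the infimum is attained and Eq. (2) has both an even and an odd localized solution. Their energies, normalized as in Eq. (3), are denoted by $w_e$ and $w_o$. The following statements hold.

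**(a)** *The functions $w_e,w_o=\alpha+O(1/\nu)$ are bounded and holomorphic for large $|\nu|$ in a sector around the positive axis. On that axis, $0\le w_{e,o}-w\le Ce^{-\beta\nu}$.*

**(b)** *For every $h>0$ there is $K<\infty$ such that no function $F$, bounded and holomorphic in a half-strip $\operatorname{Re}\nu>\mathrm{const}$, $|\operatorname{Im}\nu|<h$, satisfies $w-F=O(e^{-K\nu})$ on the real axis.*

**(c)** *As $\Lambda\to\infty$, the interval $(\nu_0,\Lambda)$ contains at least $(\ell/\pi-o(1))\Lambda$ points where $w$ is not real-analytic. The same bound holds for the points where the optimal fluctuation is not unique up to translation. Each of the two solutions is optimal on a sequence of intervals tending to infinity, and non-optimal on another.*

**(d)** *For $\nu$ outside a discrete subset of $(\nu_0,\infty)$, the dynamics (2) contains a horseshoe, and every real-analytic invariant of the motion is functionally dependent on the classical energy.*

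In the averaged equations, the phase of the carrier wave relative to its envelope is free. We first construct the exact potential that pins this phase. We then show that it does not vanish identically, and finally that it is built from a wave which travels as $\nu$ grows.

We begin by recasting the problem on the *Riemann sphere*. Scale $k$ to $1+i\delta$, with $\delta=1/\nu\in(0,1)$. Write $\psi=\psi_++\psi_-$ and $\psi'=ik(\psi_+-\psi_-)$. The linear equation $\hat H\psi=\epsilon\psi$ becomes $\psi_\pm'=\pm ik\psi_\pm\pm V\psi/2k$, so that $r=\psi_+/\psi_-=e^{\sigma+i\theta}$ obeys

$$r'=2ikr+V(1+r)^2/2k.\tag{4}$$

With $\tilde r=e^{\sigma-i\theta}$, this is motion along $2(\partial_\theta-\delta\partial_\sigma)+VX$, where

$$X=\frac{(1+r)^2}{2(1+i\delta)}\,\partial_r+\frac{(1+\tilde r)^2}{2(1-i\delta)}\,\partial_{\tilde r}.$$

The Hartman–Wintner theorem for $L^2$ perturbations [10] provides, at each end of the line, two solutions with logarithmic derivatives tending to $\pm ik$. Hence $\epsilon$ is an eigenvalue exactly when Eq. (4) has a path from the pole $r=0$ at $t=-\infty$ to the pole $r=\infty$ at $t=+\infty$. Time reversal acts on $z=(\sigma,\theta)$ as $z\to-z$.

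Suppose that $S$ solves the Hamilton–Jacobi equation

$$2(\partial_\theta-\delta\partial_\sigma)S+\tfrac12(XS)^2=0.\tag{5}$$

Along any path in its domain,

$$\frac12\int_{t_1}^{t_2}V^2dt=S(z(t_2))-S(z(t_1))+\frac12\int_{t_1}^{t_2}(V-XS)^2dt.\tag{6}$$

Paths with $V=XS$ are the characteristics of $S$.

To a solution $\psi\not\equiv0$ of the linear equation we attach the covector $\operatorname{Re}(2k\psi_-^2\,dr)$. It obeys the adjoint of the linearization of Eq. (4), and every non-zero adjoint solution arises in this way. Its length is proportional to $|\psi_+|^2+|\psi_-|^2$, and its value on $X$ is $\operatorname{Re}\psi^2$. Thus, away from zero covectors, Eq. (2) is a double cover of the Hamiltonian system associated with Eq. (5). The Hamiltonian is proportional to the classical energy of Ref. [2]. We will also use the implication

$$\operatorname{Re}\psi^2=0\ \text{on an interval}\quad\Longrightarrow\quad V=y\ \text{there}.\tag{7}$$

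It holds because the phase of $\psi$ is then constant between its isolated zeros, which makes $\psi''/\psi$ real.

Next we perform *one step of averaging*, keeping all remainders. Let $X_0$ be $X$ at $\delta=0$. Its components are $X_0\sigma=1+\cosh\sigma\cos\theta$ and $X_0\theta=\sinh\sigma\sin\theta$. The mean of $(X_0\sigma)^2$ over $\theta$ is $D=1+\frac12\cosh^2\sigma$, whose zeros form two columns,

$$\sigma=\pm\ell+i\pi(j+\tfrac12),\qquad j\in\mathbb Z.\tag{8}$$

Put $U_0=\int_0^\sigma2\,d\sigma/D$, so that $U_0(\pm\infty)=\pm\alpha/2$. Define a function $U_1$ and a vector field $Y$, both of zero mean in $\theta$, by

$$\partial_\theta U_1=U_0'-\tfrac12(X_0U_0)^2,\qquad \partial_\theta Y=(X_0U_0)X_0-2\partial_\sigma .$$

Both right-hand sides have zero mean. The function $2\delta(U_0+\delta U_1)$ solves Eq. (5) up to $O(\delta^3)$, and the linearization there is $2[\partial_\theta+\delta\partial_\sigma+\delta\,\partial_\theta Y+O(\delta^2)]$. Pulling back by the time-$\delta$ flow $\Phi$ of $Y$ removes the term $\delta\,\partial_\theta Y$. We keep the names $\sigma,\theta,r,\tilde r$ for the new coordinates and set $S=2\delta[(U_0+\delta U_1)\circ\Phi+\alpha/2+u]$. Equation (5) becomes

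$$(\partial_\theta+\delta\partial_\sigma)u=\delta^2(f+Bu)-\frac\delta2(\tilde Xu)^2,\tag{9}$$

where $f$ is a function, $B$ is a vector field and $\tilde X=\Phi^*X$.

The coefficients of Eq. (9) are holomorphic in all variables, including $\delta$, and real for real arguments. They have period $2\pi$ in $\theta$ and $2\pi i$ in $\sigma$. Since $U_0,U_1,Y$ are odd, the equation is invariant under $u(z)\to-u(-z)$.

We need two further properties. First, $dU_0$, $U_1$ and $Y$ are Laurent polynomials in $r,\tilde r$ divided by powers of $D$. For bounded $\operatorname{Re}\sigma$ and $\operatorname{Im}\theta$, the coefficients and their first derivatives therefore grow at most like a fixed power of the inverse distance to the points (8), provided this distance exceeds a small power of $|\delta|$. Second, in the variables $r,\tilde r$ the coefficients are holomorphic near the closed polydisc $|r|,|\tilde r|\le e^{-3/2}$, with $f$ vanishing to second order and $B$ to first order at its centre. Indeed, $1/D=8r\tilde r/(1+10r\tilde r+r^2\tilde r^2)$, and integration in $\theta$ acts diagonally on monomials.

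We now let $\nu=1/\delta$ range over the *complex domain*

$$\Omega=\{\nu:\ |\nu|>\nu_0,\ \operatorname{Re}\nu>|\nu|^{1-\kappa}\},$$

and put $\eta=\operatorname{Re}\delta/|\delta|>|\delta|^\kappa$. The symbol $O^*(\delta^c)$ means $O(|\delta|^c\eta^{-N})$ with $N$ independent of $\kappa$. Only finitely many such estimates occur. We take $\kappa$ so small that every $O^*(\delta^{1/2})$ is $o(\eta)$, and then take $\nu_0$ large. On $e^{m\sigma+in\theta}$ the operator on the left of Eq. (9) has eigenvalue $in+\delta m$, and

$$|in+\delta m|\ge\eta\max(|n|,|\delta m|)\ge\tfrac12\eta|\delta|(|m|+|n|).\tag{10}$$

We solve Eq. (9) in two spaces. The first consists of power series in $r,\tilde r$ starting at degree two, with weight $e^{-3m/2}$ assigned to the monomial $e^{m\sigma+in\theta}$. In the second, which lives between the two columns, we write

$$u_p=p(\delta\theta-\sigma)+v_p,\qquad v_p=c\sigma+\sum_{(m,n)\ne0}v_{mn}e^{m\sigma+in\theta},$$

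with weights $e^{|m|+|n|}$ and a parameter $|p|\le|\delta|^{1/2}$. The term $c\sigma$ absorbs the constant mode of the right-hand side. In either space the norm is the weighted sum of the moduli of the coefficients, each multiplied by $|m|+|n|$; in the second we add $|c|$.

Without the factor $|m|+|n|$ these are Banach algebra norms, in which the coefficients of Eq. (9) are bounded. By Eq. (10), iteration of Eq. (9) maps the ball of radius $|\delta|^{1/2}$ into one of radius $C|\delta|/\eta$, with Lipschitz constant $C|\delta|^{1/2}/\eta$. We obtain a *left solution* $u^-$ on the polydisc, of norm $O^*(\delta)$, and a family of *middle solutions* $u_p$ on $|\operatorname{Re}\sigma|,|\operatorname{Im}\theta|\le1$. Using Cauchy's estimate in $p$,

$$\|v_p\|=O^*(\delta),\qquad\|\partial_pv_p\|=O^*(\delta^{1/2})\qquad(|p|\le\tfrac12|\delta|^{1/2}).\tag{11}$$

These solutions are holomorphic in their parameters and real for real arguments. By uniqueness, $u_p$ is odd in $z$.

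The left solution can be continued *through the central gap of the left column*. Choose $\beta<\beta'<\pi/2$ and consider the tube

$$\sigma=-\ell+ib+\delta s,\qquad b,s\in\mathbb R,\quad|b|<\beta',\quad-4<\operatorname{Re}\sigma<1,\quad|\operatorname{Im}\theta|<1 .$$

Its distance from the points (8) is at least a constant times $\eta$. With $P=du$, the characteristic equations of Eq. (9) read, for $|P|\le1$,

$$(\dot\sigma,\dot\theta)=(\delta,1)+O^*(|\delta|^2+|\delta||P|),\qquad\dot P=O^*(|\delta|^2+|\delta||P|^2).$$

Start on the graph of $du^-$ over the part $-4<\operatorname{Re}\sigma<-3$ of the tube, and flow for a real time at most $4/(\eta|\delta|)$. While $|P|\le|\delta|^{1/2}$ we have $\dot P=O^*(\delta^2)$. Hence $P=O^*(\delta)$ throughout, and the projected flow differs from a translation by $O^*(\delta)$.

After a boundary layer of width a small multiple of $\eta$ is discarded, Cauchy's estimates make this projection injective. The transported graphs are therefore graphs. They agree on overlaps, because the initial graph is invariant and the tube is convex. Thus $u^-$ extends to the slightly narrowed tube, periodic in $\theta$ and holomorphic in $\delta$, with $u^-,du^-=O^*(\delta)$.

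We compare the two kinds of solution on the part $|\operatorname{Re}\sigma|<\frac12$ of the tube. By Eq. (11), the equation $\partial_\sigma u_p=\partial_\sigma u^-$ has a unique small solution $p=p(z)=O^*(\delta)$. For small gradients Eq. (9) determines $\partial_\theta u$ from $\partial_\sigma u$, so the $\theta$ derivatives agree as well. At this value of $p$, define

$$\phi=\nu\,\partial_pu_p,\qquad E=u^--u_p+\delta p\phi=u^--v_p+p\,\partial_pv_p.$$

Then

$$dE=\delta p\,d\phi,\qquad E=O^*(\delta),\qquad\delta\phi=\delta\theta-\sigma+O^*(\delta^{1/2}).\tag{12}$$

By the last relation and Cauchy's estimates, $(\phi,\theta)$ are coordinates. By the first, $E$ depends on $\phi$ alone. It is $2\pi$-periodic, since $\theta\to\theta+2\pi$ adds $2\pi$ to $\phi$ and leaves $E$ unchanged.

On the line labelled by $b$ we have $\operatorname{Im}(\phi-\ell\nu)=(-b+o(1))\operatorname{Re}\nu$. Thus $E$ is holomorphic, and bounded by one, for $|\operatorname{Im}(\phi-\ell\nu)|\le\beta\operatorname{Re}\nu$. Consequently

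$$E(\phi,\nu)=\sum_{n\in\mathbb Z}g_n(\nu)e^{in(\phi-\ell\nu)},\qquad|g_n(\nu)|\le e^{-\beta|n|\operatorname{Re}\nu},\tag{13}$$

with every $g_n$ *holomorphic in the whole of* $\Omega$.

For real $\nu$ this function solves the variational problem exactly. Let $S$ correspond to $u^-$. It is defined for $\sigma\le\frac12$, vanishes at $r=0$, and equals $2\delta[U_0+\alpha/2+O(\delta)]$. Its characteristics satisfy $\dot\sigma=\delta+O(\delta^2)$, also near the pole, and so all of them come from $r=0$. Through any $z$ with $|\sigma|<\frac12$ we can therefore join a characteristic to a time-reversed one, with total energy $S(z)+S(-z)$.

Conversely, take any path between the poles. Let $t_1$ be its first visit to $\sigma=0$, and $t_2$ its last visit to $\sigma=-\frac12$. If $t_2>t_1$, Eq. (6) gives

$$W\ge S(z(t_1))+S(-z(t_2))=2\delta[\alpha+U_0(\tfrac12)+O(\delta)],$$

which is too large to compete. Otherwise $W\ge S(z(t_1))+S(-z(t_1))$, with equality only for the joined path. Hence the infimum is attained, at an interior minimum of $S(z)+S(-z)$. At such a point the graph of $dS$ meets its time-reversed image.

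Near these graphs, $(p,\phi,\theta)$ are coordinates on the zero level of the Hamiltonian, with $p$ fixed by $\partial_\sigma u_p=P_\sigma$. Because $u_p$ is odd, time reversal sends them to $(p,-\phi,-\theta)$. By Eq. (12), the two graphs are

$$\delta p=E'(\phi)\qquad\text{and}\qquad\delta p=E'(-\phi).\tag{14}$$

They meet along one orbit for each critical point of $E(\phi)+E(-\phi)$. That orbit is a localized solution of Eq. (2), and on it $u^-(z)+u^-(-z)=E(\phi)+E(-\phi)$. Since $y=2\delta$, we obtain

$$w(\nu)=\alpha+\min_{\phi}\,[E(\phi,\nu)+E(-\phi,\nu)].\tag{15}$$

Optimal fluctuations, up to translation, correspond bijectively to minimizers modulo $2\pi$.

The critical points $\phi=0$ and $\phi=\pi$ give the orbits through $r=1$ and $r=-1$, where $\psi'=0$ and $\psi=0$ respectively. These are the even and odd solutions, and

$$w_e=\alpha+2E(0,\nu),\qquad w_o=\alpha+2E(\pi,\nu).$$

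Statement (a) follows from Eqs. (12) and (13), in the sector $\ell|\operatorname{Im}\nu|<\beta\operatorname{Re}\nu$.

We must now show that *some $g_n$ with $n\ne0$ is not identically zero*. In this step we return to the original coordinates and allow all $\delta\in(0,1)$. The zero covector at $r=0$ is a hyperbolic equilibrium of the Hamiltonian system. On its linearized unstable space, the covector evaluated on the position vector equals $\int_{-\infty}^tV^2dt>0$. The local unstable manifold is therefore a graph over a disc, depending analytically on $\delta$. Its generating function has a non-degenerate minimum at the pole, which is a source for the characteristics. Time reversal gives the local stable manifold at $r=\infty$.

Call $\delta$ *degenerate* if Eq. (5) has an analytic solution on the whole sphere whose differential extends both local manifolds. If $g_n\equiv0$ for all $n\ne0$, the two graphs (14) coincide, and all small $\delta$ are degenerate.

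For degenerate $\delta$, the function $S$ increases along characteristics at the rate $V^2/2$. On a limit set we thus have $V=0$, and by Eq. (7) also $dS=0$. The motion there is free and tends to a pole. The poles are isolated critical points and limit sets are connected, so each limit set is a pole. All other characteristics therefore run from $0$ to $\infty$, and by Eq. (6) every one of them is optimal. In particular, some optimal eigenfunction has a node.

This is impossible for some $\delta$ near one. Multiply the eigenvalue equation by $\bar\psi$ and integrate over either half-line ending at the node. This gives $\|\psi'\|_2^2=x\|\psi\|_2^2$ and $\int V|\psi|^2=y\|\psi\|_2^2$. The inequality of Sz.-Nagy [11], $\|\psi\|_4^4\le3^{-1/2}\|\psi'\|_2\|\psi\|_2^3$, and the Cauchy–Schwarz inequality then give $\int V^2\ge\sqrt3\,y^2/\sqrt x$ on each half-line. Hence

$$W\ge\sqrt3\,y^2/\sqrt x .\tag{16}$$

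For comparison, let $q$ be odd and Lipschitz, with $|q|\le1$ and $q=1$ for large $t$. Let $A>0$ be the ground state of $-d^2/dt^2+q^2$, and write its eigenvalue as $x=1-\delta^2$. Then $Ae^{i\int q}$ is an eigenfunction for the compactly supported real potential

$$V=y+q'+2qA'/A,\qquad y=2\delta,\tag{17}$$

and the Riccati equation gives $|A'/A|\le1$. Take $q=\min\{1,(t-L)_+\}$ for $t>0$, which produces a plateau like those of Ref. [4]. Comparison with the Dirichlet problem on $[-L,L]$ gives $x\le\pi^2/4L^2$, so

$$W=y^2L+O(1)\le\frac\pi2\,\frac{y^2}{\sqrt x}+O(1).$$

Since $\pi/2<\sqrt3$, this beats Eq. (16) for large $L$. Thus some $\delta<1$ is not degenerate.

It remains to prove that degeneracy propagates. Suppose that all $\delta<\delta_0$ are degenerate, with $0<\delta_0<1$. We use Eq. (17) with $q=\min\{1,t/L\}$ for $t>0$, for which $x$ decreases continuously from one to zero as $L$ grows. It shows that $W_{\min}$ stays bounded as $\delta\uparrow\delta_0$. Take any $\delta_j\uparrow\delta_0$ and any points $z_j$, and let $V_j=\operatorname{Re}\psi_j^2$ belong to the characteristic of $S_j$ passing through $z_j$ at $t=0$. Along a subsequence, $V_j$ converges weakly to some $V\in L^2$.

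The gradients $dS_j(z_j)$ are bounded. Otherwise the functions $\psi_j$, normalized by their initial data, would converge locally uniformly along a subsequence to a non-zero solution with $\operatorname{Re}\psi^2\equiv0$. Equation (7) would give $V\equiv y\notin L^2$. We may therefore assume that $z_j$ converges, and that $\psi_j$ and $V_j$ converge locally uniformly.

The Hessians are bounded too. Choose $t_*$ so that $V\not\equiv y$ on each of $[0,t_*]$ and $[-t_*,0]$. The differential of the endpoint map $V\mapsto z(t_*)$ is onto, since an annihilating covector would contradict Eq. (7). By the implicit function theorem, we can steer each $z$ near $z_j$ to the same endpoint as $z_j$ by correcting $V_j$ within a fixed two-dimensional space. The corrected potential $V_{j,z}$ has uniformly bounded first and second derivatives in $z$. Equation (6) gives

$$S_j(z)\ge S_j(z_j(t_*))-\frac12\int_0^{t_*}V_{j,z}^2\,dt,$$

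with equality at $z_j$. This bounds the Hessian from below, and the interval $[-t_*,0]$ bounds it from above.

A subsequence of the $S_j$, normalized at $r=0$, thus converges to a solution at $\delta_0$ with Lipschitz gradient. The graph of its differential is invariant and contains both local manifolds. The limit-set argument applies again. For a sufficiently long time, the characteristic flow therefore carries a small disc around $r=0$ onto a neighbourhood of $|r|\le2$.

This map is bi-Lipschitz. It is also analytic, being the projection of the Hamiltonian flow of the local unstable manifold. Hence it is an analytic diffeomorphism, and remains one for $\delta$ near $\delta_0$. The unstable manifold then provides a graph over $|r|\le2$, and the stable manifold a graph over $|r|\ge\frac12$, both analytic in $\delta$. They coincide on the overlap for $\delta<\delta_0$, and hence for all $\delta$ near $\delta_0$. Degeneracy of all small $\delta$ would thus extend to all of $(0,1)$, which we have excluded. This proves the non-vanishing.

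We turn to the *growth of the coefficients* $g_n$. Let $g\not\equiv0$ be bounded and holomorphic in $\Omega$. We claim that there is a finite $a\ge0$ such that, as $\nu\to+\infty$ outside a set of density zero,

$$\nu^{-1}\log|g(\nu)|\to-a,\qquad g(\nu+\tau)/g(\nu)\to e^{-a\tau},\tag{18}$$

locally uniformly in complex $\tau$.

For a non-zero bounded holomorphic function in a right half-plane, $R^{-1}\log|g(R\mu)|\to-a\operatorname{Re}\mu$ in $L^1_{\rm loc}$ as $R\to\infty$, for some finite $a\ge0$ [12]. The same holds in $\Omega$, because $\mu\mapsto\mu+\mu^{1-\kappa/2}$ maps a right half-plane into $\Omega$ and tends to the identity under rescaling. Taking the Laplacian shows that $g$ has $m=o(R)$ zeros $\zeta_1,\dots,\zeta_m$ in the disc $|\nu-R|<R/2$. Write $g=g_*\prod_j[(\nu-\zeta_j)/R]$.

The logarithm of the modulus of the product has mean absolute value $O(m)$, both on the disc and on its real diameter. Since $\log|g_*|$ is harmonic, it follows that $\log|g_*|=-a\operatorname{Re}\nu+o(R)$ and $g_*'/g_*=-a+o(1)$, uniformly for $|\nu-R|\le R/3$. Moreover, for $0<s<1$,

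$$\Big|\sum_j(\nu-\zeta_j)^{-1}\Big|\le s,\qquad\sum_j|\nu-\zeta_j|^{-2}\le s$$

outside a real set of measure $Cm/s$. The first estimate is the weak $L^1$ inequality for the Cauchy transform of a positive measure [13], applied separately to the zeros above and below the axis. The second follows by integration after removing the unit neighbourhoods of the $\operatorname{Re}\zeta_j$. Together they make the logarithmic derivative of the product $O(s)$ at $\nu+\tau$, for bounded $\tau$ and small $s$. Letting $s\to0$ slowly proves Eq. (18).

By a diagonal argument, Eq. (18) holds for all non-zero $g_n$ on a single set $\mathcal A$ of density one. Their exponents satisfy $a_n\ge\beta|n|$. The minimum $a=\min_{n\ne0}a_n$ is therefore finite and attained by finitely many $n$. Take any sequence $\nu_j\to\infty$ in $\mathcal A$, and let $N_j=e^{-(a+o(1))\nu_j}$ be the largest $|g_n(\nu_j)|$ among these $n$. The remaining harmonics are negligible, by Eq. (13) for large $|n|$ and by Eq. (18) for the others. Along a subsequence,

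$$\frac{E(\phi,\nu_j+\tau)-g_0(\nu_j+\tau)}{N_j}\longrightarrow e^{-a\tau}G(\phi-\ell\tau),\tag{19}$$

locally uniformly with all derivatives. Here $G$ is a non-constant real trigonometric polynomial. This *travelling wave* is the source of the transitions.

Fix $T>\pi/\ell$. We first show that neither parity stays optimal across a window of length $T$. More precisely, for some $c>0$ and all large $j$,

$$\max_{0\le\tau\le T}(w_{e,o}-w)(\nu_j+\tau)\ge cN_j .\tag{20}$$

Otherwise Eqs. (15) and (19) would give $2G(\xi)\le G(\xi+\chi)+G(\xi-\chi)$ for all $\chi$, and for all $\xi$ in an interval longer than $\pi$. Taking $\chi=\pi$ at both $\xi$ and $\xi+\pi$ shows that $G(\xi)=G(\xi+\pi)$ on a subinterval, and hence everywhere. Taking $\chi\to0$ shows that $G$ is convex on more than a period. It would then be constant.

We next show that, along a further subsequence, one parity is *exactly* optimal on a fixed interval $J\subset(0,T)$:

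$$w(\nu_j+\tau)=w_*(\nu_j+\tau)\quad(\tau\in J),\qquad *=e\ \text{or}\ o.\tag{21}$$

For this we need an interval of points $\xi_0$ such that $G''(\xi_0)>0$ and

$$G(\xi_0+\chi)+G(\xi_0-\chi)>2G(\xi_0)\quad\text{unless $\chi$ is a period of }G.\tag{22}$$

To find it, subtract a constant so that $\min G=0$. Among the finitely many global minima, choose $\xi_*$ whose germ $\Gamma(s)=G(\xi_*+s)$ is least for small $s>0$. By analyticity, the germ at any other minimum is either strictly larger there or identical. Also $\Gamma$ is increasing and $\Gamma''>0$ for small $s>0$. Put $\xi_0=\xi_*+s$.

If the left-hand side of Eq. (22) is at most $2\Gamma(s)$, both $\xi_0\pm\chi$ lie close to minima, at offsets $s_1,s_2$. Since the minima are finite in number, $s_1+s_2=2s$ when $s$ is small enough. The left-hand side is then at least $\Gamma((s_1)_+)+\Gamma((s_2)_+)\ge2\Gamma(s)$. Equality requires $s_1=s_2=s$ and identical germs, so that $\chi$ is a period. This proves Eq. (22).

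If $G$ has periods shorter than $2\pi$, smaller terms decide between the translates of $\xi_0$. For each period $\omega$ modulo $2\pi$, the difference $E(\phi+\omega)-E(\phi)$ has Fourier coefficients $(e^{in\omega}-1)g_n$. Either it vanishes identically or, with its own normalization and along a subsequence, it has a limit of the form (19) with a profile $G_\omega\not\equiv0$.

Choose $\xi_0$ so that no $G_\omega$ vanishes at any of its translates by periods. Passing to a subsequence, replace $\xi_0$ by the translate at which $E(\cdot,\nu_j)$ is least. Then every $G_\omega(\xi_0)$ is positive. For large $j$, $\tau\in[0,T]$ and $\phi-\ell\tau$ in a fixed neighbourhood of $\xi_0$, the function $E(\cdot,\nu_j+\tau)$ is therefore convex and satisfies $E(\phi+\omega)\ge E(\phi)$ for every period $\omega$.

As $\ell T>\pi$, there is $\tau_0\in(0,T)$ with $\phi_0=\xi_0+\ell\tau_0\in\pi\mathbb Z$. The bracket in Eq. (15) can then be written as $E(\phi_0+\chi)+E(\phi_0-\chi)$. For $\tau$ near $\tau_0$ and large $j$, Eqs. (19) and (22) force a minimizer to have the form $\chi=\omega+\chi'$, with $\omega$ a period and $\chi'$ small. Hence

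$$E(\phi_0+\chi)+E(\phi_0-\chi)\ge E(\phi_0+\chi')+E(\phi_0-\chi')\ge2E(\phi_0),$$

which is Eq. (21). If $T>2\pi/\ell$, we can arrange either parity.

Statement (c) now follows. If $w$ were analytic throughout $[\nu_j,\nu_j+T]$, Eq. (21) would give $w=w_*$ on the whole window, contradicting Eq. (20). If the optimal fluctuation were unique throughout the window, its phase would be $0$ or $\pi$ by symmetry. These alternatives define disjoint closed sets, so one of them would hold throughout, again contradicting Eq. (20).

The sequence in $\mathcal A$ was arbitrary. Thus, for every large $\nu\in\mathcal A$, the window $[\nu,\nu+T]$ contains a point of each kind. Each point serves a set of $\nu$ of measure at most $T$, so there are at least $(1-o(1))\Lambda/T$ of them below $\Lambda$. Letting $T\downarrow\pi/\ell$ gives the count. The last assertion of (c) follows from Eqs. (20) and (21) with $T>2\pi/\ell$.

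To prove (b), fix one such subsequence and suppose that $w-F=O(e^{-K\nu})$. The functions $(F-w_*)(\nu_j+\tau)$ are uniformly bounded and holomorphic on the rectangle $-1<\operatorname{Re}\tau<T+1$, $|\operatorname{Im}\tau|<h$. By Eq. (21) they are $O(e^{-K\nu_j})$ on $J$. The two-constants theorem makes them $O(e^{-c'K\nu_j})$ on $[0,T]$, where $c'\in(0,1]$ depends only on $J$, $T$ and $h$. The same bound then holds for $w_*-w$, which contradicts Eq. (20) once $K>a/c'$.

Finally, we address *integrability*. The origin of the phase space of Eq. (2) is a saddle-focus, with exponents $\pm ik$ and $\pm i\bar k$. The graphs (14) lift to pieces of its unstable and stable manifolds. Within the zero-energy level they meet transversally along the even solution exactly when $\partial_\phi^2E(0,\nu)\ne0$. This is an analytic function of $\nu$, and by Eq. (19) it is not identically zero. Its zeros are therefore discrete.

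Devaney's theorem [14] states that, with two degrees of freedom, a transverse homoclinic orbit to a Hamiltonian saddle-focus produces hyperbolic horseshoes in its energy level. A real-analytic invariant is constant on such a horseshoe, and hence on the adjacent part of the level [15]. Subtracting the constant, dividing by the energy and repeating shows that it is locally a function of the energy. Analytic continuation proves (d).

We note the limits of these results. They concern the variational exponent in one dimension; its identification with the logarithm of the density of states is the premise of the optimal fluctuation method and is not proved here. The constant $K$ is not explicit, since we show only that $a$ is finite. We expect $a=\pi/2$, but have not proved it. Nor do we decide whether the optimal profile jumps at a transition or changes continuously.

In summary, the scale-separation formula for the tail exponent can be improved to exponential accuracy in $x/y$, and no bounded holomorphic correction does better than exponential. The exact exponent has infinitely many singular rays, which accumulate at the real axis with a mean density of at least $\pi^{-1}\log(5+2\sqrt6)\approx0.73$ per unit of $x/y$. The logarithm is the same one that appears in the constant $\alpha$ of Ref. [2].

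---

[1] J. Zittartz and J. S. Langer, Phys. Rev. **148**, 741 (1966).

[2] A. V. Izyumov and B. D. Simons, Phys. Rev. Lett. **83**, 4373 (1999); cond-mat/9910163.

[3] F. M. Marchetti and B. D. Simons, cond-mat/0110467.

[4] P. G. Silvestrov, cond-mat/0008118.

[5] R. L. Frank, Trans. Amer. Math. Soc. **370**, 219 (2018); S. Bögli and J.-C. Cuenin, arXiv:2109.06135.

[6] A. I. Neishtadt, J. Appl. Math. Mech. **48**, 133 (1984); V. G. Gelfreich and V. F. Lazutkin, Russian Math. Surveys **56**, 499 (2001); P. Lochak, J.-P. Marco and D. Sauzin, Mem. Amer. Math. Soc. **163**, no. 775 (2003).

[7] G. L. Alfimov, E. V. Medvedeva and D. E. Pelinovsky, Phys. Rev. Lett. **112**, 054103 (2014).

[8] I. Baldomá, M. Guardia and D. E. Pelinovsky, arXiv:2412.01563.

[9] V. I. Arnold, Izv. Akad. Nauk SSSR Ser. Mat. **25**, 21 (1961); C. Carminati, S. Marmi and D. Sauzin, Nonlinearity **27**, 2035 (2014).

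[10] M. S. P. Eastham, *The Asymptotic Solution of Linear Differential Systems* (Oxford, 1989), Ch. 1.

[11] B. Sz.-Nagy, Acta Sci. Math. (Szeged) **10**, 64 (1941).

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators II* (Springer, 1983), §16.1.

[13] L. H. Loomis, Bull. Amer. Math. Soc. **52**, 1082 (1946).

[14] R. L. Devaney, J. Differential Equations **21**, 431 (1976).

[15] J. Moser, *Stable and Random Motions in Dynamical Systems* (Princeton, 1973), Ch. III.
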